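\documentclass[letterpaper,aps,prl,onecolumn,notitlepage,nofootinbib,10pt]{revtex4-1}
\usepackage[linesnumbered,ruled,vlined]{algorithm2e}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true]{hyperref}

\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{prob}{Problem}
\theoremstyle{definition}
\newtheorem{dfn}[thm]{Definition}
\newtheorem{observation}{Observation}

\DeclareMathOperator{\tr}{tr}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\eps}{\epsilon}

\begin{document}

\title{Optimal overlapping tomography via Pauli and Joint Measurements}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Quantum overlapping tomography asks for the $k$-qubit reduced density matrices of an $n$-qubit state. Yu showed that Pauli measurements on $\cO(10^k/\eps^2)$ copies recover any one of them, and that joint measurements gain at most a factor depending on $k$. We determine this factor for adaptive protocols that measure $t$ copies at a time. We assume $n=\Omega(k^4)$ and that $\eps$ is below a threshold which is inverse polynomial in $t$ and independent of $n$. Firstly, Pauli measurements are optimal up to an absolute constant for every $t\leq \frac1n(n/3k)^{\lfloor 0.9k\rfloor}$. For an isolated $k$-qubit system, by contrast, joint measurements gain a factor $\sqrt t$ and reach their full power at $t=4^k$. Secondly, the sample complexity descends from $10^k/\eps^2$ to $4^k/\eps^2$ along a staircase. For $n^{j-1}\ll t\ll n^{j}$ it is
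$\Theta\big(\eps^{-2}[\sum_{w\leq j}\binom kw3^w+\sum_{w>j}\binom kw9^w]\big)$.
Recovering all reduced density matrices simultaneously costs at most an extra factor $\cO(\log\binom nk)$. The lower bound comes from a monogamy inequality for Fisher information, and the upper bound from a weak joint measurement.
\end{abstract}

\maketitle

\section{Introduction}

Many properties of a large quantum system are determined by its few-body reduced density matrices, or marginals. The task of learning all $k$-qubit marginals of an $n$-qubit state is called \textit{quantum overlapping tomography}~\cite{CW}. Yu~\cite{Yu} solved it to trace norm error $\eps$ by Pauli measurements on $\cO(10^k\log\binom nk/\eps^2)$ copies. He also proved that every measurement needs $\Omega(\log n/\eps^2)$ copies, so that Pauli measurements are as good as joint measurements when $k$ is a constant.

This comparison leaves out the factor $10^k$, which is the main cost unless $n$ is doubly exponential in $k$. For an isolated system of $k$ qubits, that factor is the price of measuring qubits separately. Single-qubit measurements need $\Omega(10^k/(\sqrt k\eps^2))$ copies~\cite{ADLY}, whereas unrestricted measurements need $\Theta(4^k/\eps^2)$~\cite{HHJ,OW}. Measurements on $t$ copies at a time need
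\begin{align}\label{eq:isolated}
\Theta\big(\max\{8^k/\sqrt t,\,4^k\}/\eps^2\big)
\end{align}
copies~\cite{CLL,KLMR,NZ}. One might therefore expect that entangling a moderate number of copies also removes most of the cost of overlapping tomography.

We show that it does not. When one measurement has to serve all the marginals, the factor $10^k$ remains necessary until about $n^{0.9k}$ copies are measured jointly.

\subsection{Our results}

A \textit{$t$-copy protocol} measures the copies in batches of at most $t$. It may apply any POVM to all qubits of a batch. The POVM and the batch size may depend on earlier outcomes, but only classical information is kept between batches.

\begin{prob}\label{prob}
A $t$-copy protocol receives copies of an unknown $n$-qubit state $\rho$ and outputs a density matrix $\hat\rho_S$ for every set $S$ of $k$ qubits. We require
\begin{align*}
\Pr(\|\hat\rho_S-\rho_S\|_1\leq\eps)\geq 2/3\qquad\text{for every $\rho$ and every $S$.}
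\end{align*}
What is the least number of copies $N(n,k,t,\eps)$ that suffices?
\end{prob}

The formulation in~\cite{Yu} asks that all outputs be correct at once, with probability $1-\delta\geq2/3$. Our lower bounds apply to it as they stand. Our upper bounds apply after multiplication by $\log(\binom nk/\delta)$, by Observation~\ref{obs:median}. Put
\begin{align*}
T_w=\frac1n\binom nw,\qquad V_j=\sum_{w=0}^{j}\binom kw3^w+\sum_{w=j+1}^{k}\binom kw9^w .
\end{align*}
Thus $V_j$ decreases from $V_0=10^k$ to $V_k=4^k$.

\begin{thm}\label{thm:main}
There are absolute constants $C_0,C_1$ such that the following holds. Let $n\geq C_0k^4$, $\eps\leq(2k^kt)^{-C_1}$ and $1\leq j\leq k$.
\begin{enumerate}
\item If $t\leq 3^{-(j+1)}T_{j+1}$, or if $j=k$, then $N(n,k,t,\eps)=\Omega(V_j/\eps^2)$.
\item If $t\geq j^23^jT_j$, then $N(n,k,t,\eps)=\cO(V_j/\eps^2)$.
\end{enumerate}
The implied constants do not depend on $n,k,j,t$ or $\eps$.
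\end{thm}

A condition relating $\eps$ to $t$ is natural here. Once $t$ is well above $10^k/\eps^2$, all the copies fit into one batch and $t$ restricts nothing.

\begin{cor}\label{cor}
Let $n$ and $\eps$ be as in Theorem~\ref{thm:main}.
\begin{enumerate}
\item If $t\leq\frac1n(n/3k)^{\lfloor0.9k\rfloor}$, then $N=\Theta(10^k/\eps^2)$, and Pauli measurements are optimal.
\item Fix $k$ and a non-integer $\beta>0$, and let $t=\lfloor n^\beta\rfloor$. For all large $n$ we have $N=\Theta(V_j/\eps^2)$, where $j=\min\{k,\lceil\beta\rceil\}$.
\end{enumerate}
The implied constants are absolute in both cases.
\end{cor}

For the first part, take $j+1=\lfloor0.9k\rfloor$ and note that $V_j\geq10^k\Pr(\mathrm{Bin}(k,0.9)\geq\lfloor0.9k\rfloor)\geq10^k/2$. The second part holds because $T_w$ has order $n^{w-1}$ for fixed $w$. The last step of the staircase is at $t\approx n^{k-1}$, where the cost falls from at least $9^k$ to $4^k$.

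The same threshold governs the factor $3^k$ in the estimation of local Pauli operators~\cite{EHF,HKP}.

\begin{thm}\label{thm:pauli}
Let $n$ and $\eps$ be as in Theorem~\ref{thm:main}. Suppose that a $t$-copy protocol must estimate $\tr(\rho P)$ for every Pauli operator $P$ of weight $k$, each within $\eps$ with probability $2/3$. The sample complexity is $\Theta(3^k/\eps^2)$ if $t\leq3^{-k}T_k$, and $\Theta(1/\eps^2)$ if $t\geq k^23^kT_k$. In the first case, for nonadaptive protocols whose estimates must all be correct at once with probability $2/3$, it is $\Theta(3^k\log\binom nk/\eps^2)$.
\end{thm}

The upper bound of Theorem~\ref{thm:main} is attained by the following algorithm, which adapts only once.

\begin{algorithm}
Use Pauli measurements to find a state $\tau$ close to $\rho$ on the Pauli operators of weight at most $2j$\;
Estimate the Pauli operators of weight at most $j$ by the joint measurement of Lemma~\ref{lem:weak}, tuned to $\tau$\;
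Estimate the Pauli operators of weight $j+1,\dots,k$ by Pauli measurements\;
\caption{Overlapping tomography with $t$ copies at a time}
\label{alg}
\end{algorithm}

\section{Preliminaries}

A Pauli operator is an element of $\{I,\sigma_X,\sigma_Y,\sigma_Z\}^{\otimes n}$, where $\sigma_X\sigma_Y=i\sigma_Z$. Its weight $|P|$ is the size of its support, and $P\subseteq S$ means that the support lies in $S$. For an operator $L$ on one copy, the boldface $\mathbf L=\sum_iL^{(i)}$ is its sum over the copies in a batch. The norm $\|\cdot\|$ is the operator norm, and logarithms are natural.

We write $D$ for the classical or quantum relative entropy. We use its chain rule, convexity and monotonicity, the inequalities of Pinsker and Fano, and the standard bounds
\begin{align}\label{eq:div}
\sum(\sqrt\mu-\sqrt\nu)^2\leq D(\mu\|\nu)\leq\sum\frac{(\mu-\nu)^2}{\nu},\qquad \E_\mu g\leq D(\mu\|\nu)+\log\E_\nu e^{g}.
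\end{align}

\begin{observation}[\cite{HKP}]\label{obs:pauli}
Measure each qubit of one copy in a uniformly random Pauli basis. If the bases match $P$ on its support, output $3^{|P|}$ times the product of the outcomes there, and otherwise output $0$. This estimator has mean $\tr(\rho P)$ and second moment $3^{|P|}$. By the median of means, $\cO(3^w\log(2L)/\eta^2)$ copies estimate $L$ Pauli operators of weight at most $w$, all within $\eta$, with probability $0.99$.
\end{observation}

\begin{observation}\label{obs:median}
Run a protocol for Problem~\ref{prob} independently $\cO(\log(1/\delta))$ times. For each $S$, select an output within $2\eps$ of more than half of the outputs. By Hoeffding's inequality, with probability $1-\delta$ such an output exists and is within $3\eps$ of $\rho_S$.
\end{observation}

\begin{dfn}
Let $\{E_x\}$ be a POVM on $t$ copies. Put $q_x=2^{-nt}\tr E_x$ and $\phi_x=E_x/\tr E_x$. Its Fisher information about a Pauli operator $P\neq I$, at the maximally mixed state, is
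\begin{align*}
J_P=\sum_xq_x\,[\tr(\phi_x\mathbf P)]^2 .
\end{align*}
We write $\bar J_w$ for the average of $J_P$ over all $P$ of weight $w$.
\end{dfn}

For continuous outcomes, sums are read as integrals. Since $\sum_xq_x\phi_x$ is maximally mixed,
\begin{align}\label{eq:trivial}
J_P\leq\sum_xq_x\tr(\phi_x\mathbf P^2)=t .
\end{align}
Random Pauli measurements have $J_P=3^{-|P|}t$.

We also need an inequality of Bandeira, Boedihardjo and van Handel.

\begin{lem}[\cite{BBvH}]\label{lem:bbvh}
Let $X=\sum_ig_iA_i$, where the $A_i$ are Hermitian $d\times d$ matrices and the $g_i$ are independent standard Gaussians. Let $\alpha^2=\|\sum_iA_i^2\|$, and let $v^2$ be the norm of the covariance matrix of the entries of $X$. Then
$\E\|X\|\leq2\alpha+C\sqrt{v\alpha}\,(\log d)^{3/4}$ for an absolute constant $C$.
\end{lem}

\section{Estimating Pauli Operators Using Joint Measurements}

This section shows that $\bar J_w/t$ is at most of order $3^{-w}$ for $t$ well below $T_w$, and can be of order $1$ for $t$ well above it.

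\subsection{Small batches}

\begin{lem}\label{lem:mono}
There is an absolute constant $C_0$ such that, for $n\geq C_0w^4$, every POVM on $t$ copies satisfies
\begin{align*}
\frac{\bar J_w}{t}\leq\frac{1000}{3^w}+2\sqrt{\frac{t}{3^wT_w}} .
\end{align*}
\end{lem}

The proof rests on an observation about monogamy: a single $n$-qubit register can share only about $n/t$ bits with a typical one of $t$ independent registers. Let $\omega_x$ be the average of the $t$ one-copy marginals of $\phi_x$, and let
\begin{align*}
\Theta=\sum_xq_x\,\omega_x\otimes\omega_x,\qquad\text{so that}\qquad J_P=t^2\tr[\Theta(P\otimes P)].
\end{align*}

\begin{observation}\label{obs:entropy}
$D(\Theta\,\|\,I/4^n)\leq n/t$.
\end{observation}

\begin{proof}
Consider the state $\Xi=\sum_xq_x\,\omega_x\otimes\phi_x$ on registers $A,B_1,\dots,B_t$ of $n$ qubits each. Its marginals on $A$ and on $B=B_1\cdots B_t$ are maximally mixed. The register $B$ is prepared from the classical variable $x$, so $I(A:B)\leq I(A:x)\leq n\log2$. The $B_i$ are independent, so
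\begin{align*}
I(A:B)=\sum_iI(AB_1\cdots B_{i-1}:B_i)\geq\sum_iI(A:B_i)=\sum_iD(\Xi_{AB_i}\|I/4^n).
\end{align*}
Since $\Theta=\frac1t\sum_i\Xi_{AB_i}$, the claim follows by convexity.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:mono}]
By \eqref{eq:trivial} we may assume $w\geq4$ and $t\leq(3n)^w$. If $C_0$ is large enough, then $n\geq C_0w^4$ implies
\begin{align}\label{eq:large}
3\sqrt{w/n}\leq\min\{n^{-1/4},1/w\},\qquad 2(n+1)3^we^{-\sqrt n/16}\leq(3n)^{-w}\leq1/t .
\end{align}

\textit{Reduction to counting singlets.}
For each site $v$, measure $\sigma_X\otimes\sigma_X+\sigma_Y\otimes\sigma_Y+\sigma_Z\otimes\sigma_Z$ on the $v$-th qubits of the two registers. The outcome $y_v$ is $-3$ on the singlet and $1$ on its complement. Let $\mu$ and $\nu$ be the laws of $y=(y_1,\dots,y_n)$ in the states $\Theta$ and $I/4^n$. Then $D(\mu\|\nu)\leq n/t$. Define
\begin{align*}
Y=\frac1n\sum_vy_v,\qquad f_w(y)=\binom nw^{-1}\sum_{|U|=w}\prod_{v\in U}y_v .
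\end{align*}
The product over $U$ is the value of the observable $\sum P\otimes P$, summed over the $P$ with support $U$. Under $\nu$ the $y_v$ are independent, with mean $0$ and variance $3$. Hence
\begin{align}\label{eq:f}
\bar J_w=t^23^{-w}\,\E_\mu f_w,\qquad \E_\nu f_w=0,\qquad \E_\nu f_w^2=3^w\Big/\binom nw .
\end{align}

We need two tail bounds. Hoeffding's inequality gives
\begin{align}\label{eq:nutail}
\nu(|Y|\geq a)\leq2e^{-na^2/8}.
\end{align}
Next, $\Theta$ is separable, so the probability of singlets at all sites of a set $U$ is at most $2^{-|U|}$. The number of singlets $\ell=n(1-Y)/4$ therefore satisfies, for $\zeta\geq1$,
\begin{align*}
\E_\mu\zeta^\ell\leq\sum_U(\zeta-1)^{|U|}2^{-|U|}=\Big(\frac{1+\zeta}2\Big)^n .
\end{align*}
The right side is the generating function of $\mathrm{Bin}(n,1/2)$, and the Chernoff bound gives
\begin{align}\label{eq:mutail}
\mu\Big(Y<-1-\frac1w\Big)=\mu\Big(\ell>\frac n2+\frac n{4w}\Big)\leq e^{-n/(8w^2)}\leq e^{-\sqrt n/8}.
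\end{align}

\textit{A pointwise bound.}
Multiply $f_i$ by $\sum_vy_v$ and use $y_v^2=3-2y_v$. This gives
\begin{align*}
(n-i)f_{i+1}=(nY+2i)f_i-3if_{i-1},\qquad f_0=1,\quad f_1=Y .
\end{align*}
Put $a=(n|Y|+2w)/(n-w)$ and $b=3w/(n-w)$. Then $|f_{i+1}|\leq a|f_i|+b|f_{i-1}|$ for $i<w$, and induction gives $|f_w|\leq(a+\sqrt b)^w$. Since $|Y|\leq3$ and $n\geq25w$, we obtain
\begin{align}\label{eq:pointwise}
|f_w|\leq\big(|Y|+3\sqrt{w/n}\big)^w .
\end{align}
We also have the trivial bound $|f_w|\leq3^w$.

\textit{Comparing $\mu$ with $\nu$.}
Let $\Delta=\sqrt\mu-\sqrt\nu$, so that $\sum_y\Delta^2\leq n/t$ by \eqref{eq:div}. From $\mu-\nu=2\sqrt\nu\,\Delta+\Delta^2$, \eqref{eq:f} and the Cauchy--Schwarz inequality,
\begin{align}\label{eq:split}
\E_\mu f_w\leq2\sqrt{\frac{3^w}{tT_w}}+\sum_y\Delta^2|f_w| .
\end{align}

Where $|Y|\leq n^{-1/4}$, \eqref{eq:large} and \eqref{eq:pointwise} give $|f_w|\leq(2n^{-1/4})^4=16/n$. These $y$ contribute at most $16/t$ to the last sum.

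Where $|Y|>n^{-1/4}$, we use $\Delta^2\leq\mu+\nu$. The part from $\nu$ is at most $2\cdot3^we^{-\sqrt n/8}\leq1/t$ by \eqref{eq:nutail}. The part from $\mu$ with $Y<-1-1/w$ is at most $1/t$ by \eqref{eq:mutail}.

Since $Y\leq1$, it remains to bound the part from $\mu$ on the event $F=\{n^{-1/4}<|Y|\leq1+1/w\}$. On $F$,
\begin{align*}
|f_w|\leq(2|Y|)^2(1+2/w)^{w-2}\leq30Y^2=\frac{480}{n}\,g,\qquad\text{where } g=\frac{nY^2}{16}\,\mathbf 1_F .
\end{align*}
The variable $Y$ takes $n+1$ values, so \eqref{eq:nutail} gives $\E_\nu e^g\leq1+2(n+1)e^{-\sqrt n/16}\leq1+1/t$. By \eqref{eq:div}, $\E_\mu g\leq(n+1)/t$. This part is therefore at most $960/t$.

The last sum in \eqref{eq:split} is thus at most $1000/t$, and the lemma follows from \eqref{eq:f}.
\end{proof}

\subsection{Large batches}

The next lemma holds for any family of Pauli operators. The batch size depends only on how many members anticommute with a given one.

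\begin{lem}\label{lem:weak}
Let $t\geq2$, and let $\cA$ be a set of $m$ Pauli operators, each of which anticommutes with at most $t$ members of $\cA$. Let $\tau$ be a known state and let $\eta>0$. There is a POVM on $t$ copies with outcomes $(\hat r_P)_{P\in\cA}$ and the following property. If
\begin{align}\label{eq:close}
|\tr[(\rho-\tau)PQ]|\leq1/m\qquad\text{for all }P,Q\in\cA,
\end{align}
then on input $\rho^{\otimes t}$, for every $P\in\cA$,
\begin{align*}
|\E\hat r_P-\tr(\rho P)|\leq\eta,\qquad \E[\hat r_P-\tr(\rho P)]^2\leq80/t .
\end{align*}
\end{lem}

We measure all the operators $\mathbf P$ weakly, and more weakly along directions in which $\tau$ has large fluctuations. We also add independent noise to each copy. The added noise turns the total disturbance of a copy into a Pauli channel, which the estimator undoes by rescaling. It also keeps the copies from becoming correlated.

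\begin{proof}
For Hermitian $H$ write $\partial_HO=i[H,O]$. Any sum of maps $\partial_H^2$ generates a semigroup of channels. Put
\begin{align*}
\gamma=\frac1{4t},\qquad\cL=\gamma\sum_{P\in\cA}\partial_P^2,\qquad\rho_s=e^{s\cL}\rho,\qquad\tau_s=e^{s\cL}\tau\qquad(0\leq s\leq1).
\end{align*}
Every Pauli operator $Q$ satisfies $\cL Q=-\lambda_QQ$, where $\lambda_Q$ is $4\gamma$ times the number of members of $\cA$ that anticommute with $Q$. In particular $0\leq\lambda_P\leq1$ for $P\in\cA$.

Let $\Sigma(\rho)$ be the $m\times m$ matrix with entries $\mathrm{Re}\tr(\rho PQ)$. It is positive semidefinite with unit diagonal. Each $PQ$ is a multiple of a Pauli operator, so \eqref{eq:close} also holds for $\rho_s-\tau_s$, and $\|\Sigma(\rho_s)-\Sigma(\tau_s)\|\leq1$. The known matrix $B_s=I+\Sigma(\tau_s)$ therefore satisfies
\begin{align}\label{eq:B}
B_s\succeq I,\qquad B_s\succeq\Sigma(\rho_s),\qquad(B_s)_{PP}=2 .
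\end{align}
For $b\in\cA$ define $L_b(s)=\sqrt\gamma\sum_P(B_s^{-1/2})_{bP}P$, and write $\partial_b$ for $\partial_{L_b}$ at the current time. Let
\begin{align*}
\mathcal K_s=\cL-\frac12\sum_b\partial_b^2=\gamma\sum_{P,Q}\Big(I-\frac12B_s^{-1}\Big)_{PQ}\partial_P\partial_Q .
\end{align*}
The coefficient matrix is real and positive, so $\mathcal K_s$ is a sum of maps $\partial_H^2$.

\textit{The measurement.}
Let $h=1/R$ for a large integer $R$. For $r=0,\dots,R-1$, do the following with $s=rh$.
\begin{enumerate}
\item Prepare fresh ancilla qubits $(r,b)$, $b\in\cA$, in the state $|0\rangle$.
\item Apply $U_r=\exp\big(-i\sqrt h\sum_b\mathbf L_b(s)\otimes\sigma_Y^{(r,b)}\big)$.
\item Measure each $\sigma_X^{(r,b)}$, with outcome $x_{r,b}=\pm1$.
\item Apply the channel $e^{h\mathcal K_s}$ to each copy separately.
\end{enumerate}
The output is
\begin{align*}
\hat r_P=\frac{\sqrt h}{2t\sqrt\gamma}\sum_{r,b}e^{\lambda_Prh}\,(B_{rh}^{1/2})_{Pb}\;x_{r,b}.
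\end{align*}
In the rest of this proof, $\cO(\cdot)$ and $o(1)$ refer to $h\to0$ with $n,t,\cA,\tau$ fixed. They are uniform in $\rho$ and $r$.

\textit{The state of the batch.}
Averaged over the outcomes, steps 1--3 apply $\exp(-i\sqrt h\sum_b\xi_b\mathbf L_b)$ with independent uniform signs $\xi_b$. This channel is $\mathrm{id}+\frac h2\sum_b\partial_{\mathbf L_b}^2+\cO(h^2)$. Hence the averaged state at time $s$ is within $\cO(h)$ of the state $\Lambda_s$ obtained from $\rho^{\otimes t}$ by the time-dependent generator
\begin{align}\label{eq:gen}
\sum_i\cL^{(i)}+\sum_b\sum_{i<i'}\partial_b^{(i)}\partial_b^{(i')} .
\end{align}
This generator is self-adjoint for the trace inner product and invariant under permutations of the copies. Every one-copy marginal of $\Lambda_s$ equals $\rho_s$. For Hermitian $O$ on one copy, define
\begin{align*}
\mathrm{Cov}_s(O)=\tr(\Lambda_sO^{(1)}O^{(2)})-[\tr(\rho_sO)]^2 .
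\end{align*}
Let $\kappa\geq0$ be the least constant with $\mathrm{Cov}_s(O)\leq\kappa\tr(\rho_sO^2)$ for all $O$ and all $s\in[0,1]$. By the Cauchy--Schwarz inequality $\kappa\leq1$. We claim that $\kappa\leq8\gamma$.

Fix $s$ and $O$, and put $O_u=e^{(s-u)\cL}O$ for $0\leq u\leq s$. Then $\tr(\rho_uO_u)$ is constant and $\mathrm{Cov}_0=0$. Differentiating $\mathrm{Cov}_u(O_u)$ with \eqref{eq:gen} gives
\begin{align}\label{eq:cov}
\mathrm{Cov}_s(O)=\int_0^s\sum_b\Big([\tr(\rho_u\partial_bO_u)]^2+\mathrm{Cov}_u(\partial_bO_u)\Big)\,du .
\end{align}
The Leibniz rule and $B_u\succeq I$ give
\begin{align}\label{eq:energy}
\frac d{du}\tr(\rho_uO_u^2)=2\gamma\sum_P\tr[\rho_u(\partial_PO_u)^2]\geq2\sum_b\tr[\rho_u(\partial_bO_u)^2]\geq0 .
\end{align}
So the second terms in \eqref{eq:cov} contribute at most $\frac\kappa2\tr(\rho_sO^2)$.

For the first terms, let $c$ be a real unit vector and let $L=\sum_bc_bL_b(u)$. From $B_u\succeq\Sigma(\rho_u)$ we get $\tr(\rho_uL^2)\leq\gamma$. The Cauchy--Schwarz inequality and \eqref{eq:energy} then give
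\begin{align*}
[\tr(\rho_u\partial_LO_u)]^2\leq4\tr(\rho_uL^2)\tr(\rho_uO_u^2)\leq4\gamma\tr(\rho_sO^2).
\end{align*}
Maximizing over $c$, we see that the first terms contribute at most $4\gamma\tr(\rho_sO^2)$. Thus $\kappa\leq4\gamma+\kappa/2$, which proves the claim.

It follows that, in the state $\Lambda_s$, the observable $\mathbf P/t$ has mean $\tr(\rho_sP)=e^{-\lambda_Ps}\tr(\rho P)$ and variance at most $1/t+8\gamma=3/t$.

\textit{The error of the output.}
Purify the input, dilate the channels in step 4, and postpone the measurements in step 3 to the end. Let $\Phi$ be the initial vector, including all ancillas, and let $W_r$ be the unitary of the rounds before $r$. In the Heisenberg picture, $x_{r,b}$ is the observable
\begin{align*}
W_r^\dagger U_r^\dagger\sigma_X^{(r,b)}U_rW_r=\sigma_X^{(r,b)}+2\sqrt h\,W_r^\dagger\mathbf L_b(rh)W_r\,\sigma_Z^{(r,b)}+\cO(h).
\end{align*}
We have $\sigma_Z^{(r,b)}\Phi=\Phi$ and $\sum_b(B_s^{1/2})_{Pb}L_b(s)=\sqrt\gamma P$. Viewing $\hat r_P$ as an observable, we obtain
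\begin{align*}
[\hat r_P-\tr(\rho P)]\Phi={}&\frac{\sqrt h}{2t\sqrt\gamma}\sum_{r,b}e^{\lambda_Prh}(B_{rh}^{1/2})_{Pb}\,\sigma_X^{(r,b)}\Phi\\
&+h\sum_re^{\lambda_Prh}\,W_r^\dagger\Big[\frac{\mathbf P}t-\tr(\rho_{rh}P)\Big]W_r\Phi+\cO(\sqrt h).
\end{align*}
The vectors $\sigma_X^{(r,b)}\Phi$ are orthonormal and orthogonal to $\Phi$. By \eqref{eq:B}, the first sum has norm at most $e\sqrt{2/t}$. By the mean and variance found above, the second sum has inner product $o(1)$ with $\Phi$ and norm at most $e\sqrt{3/t}+o(1)$.

The bias is therefore $o(1)$, and the mean squared error is at most $e^2(\sqrt2+\sqrt3)^2/t+o(1)\leq74/t+o(1)$. Taking $R$ large proves the lemma.
\end{proof}

\section{Quantum Overlapping Tomography}

We now deduce Theorems~\ref{thm:main} and~\ref{thm:pauli}.

\subsection{Joint Measurement Lower bound}

First we pass from Fisher information to relative entropy.

\begin{observation}\label{obs:kl}
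Let $G,G'$ be traceless Hermitian operators of norm at most $\eta_0=(4t^33^k)^{-1/2}$, with $G-G'=\theta P$ for a Pauli operator $P\neq I$. Apply a POVM to $u\leq t$ copies of $(I+G)/2^n$ or of $(I+G')/2^n$. The two outcome laws satisfy
\begin{align*}
D(p\|p')\leq4\theta^2(J_P+u3^{-k}).
\end{align*}
\end{observation}

\begin{proof}
Replacing one tensor factor at a time gives $(I+G)^{\otimes u}-(I+G')^{\otimes u}=\theta(\mathbf P+H)$, where $\|H\|\leq u[(1+\eta_0)^{u-1}-1]\leq2u^2\eta_0$. Also $p'(x)\geq(1-\eta_0)^uq_x\geq q_x/2$. By \eqref{eq:div},
\begin{align*}
D(p\|p')\leq2\theta^2\sum_xq_x\big(\tr[\phi_x(\mathbf P+H)]\big)^2\leq4\theta^2(J_P+4u^4\eta_0^2),
\end{align*}
and $4u^4\eta_0^2\leq u3^{-k}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}, part 1]
For $j=k$, the claim is the bound $\Omega(4^k/\eps^2)$ for tomography of one $k$-qubit state with unrestricted measurements~\cite{HHJ}. So let $j<k$.

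\textit{Reductions.}
The numbers $3^{-w}T_w$ increase with $w$ for $w\leq k$, and Markov's inequality gives $V_{\lfloor k/2\rfloor}\geq0.8\cdot10^k$. We may therefore assume $j\geq\lfloor k/2\rfloor\geq k/3$.

A protocol for $n$ qubits gives one for fewer qubits, by padding. For $n'=\lceil C_0k^4t^{1/j}\rceil$ we have
\begin{align*}
\frac{1}{3^{j+1}n'}\binom{n'}{j+1}\geq\frac{n'^{\,j}}{(3k)^{j+1}}\geq t .
\end{align*}
So the hypotheses survive when $n$ is replaced by $\min\{n,n'\}$, and we may assume
\begin{align}\label{eq:small}
\binom nk\leq(2C_0k^4)^kt^3 .
\end{align}
By Observation~\ref{obs:median}, at the cost of a constant factor in $N$, we may also assume that each output has error at most $3\eps$ with probability $0.99$.

Put $c_w=1$ for $w\leq j$ and $c_w=3^w$ for $w>j$. By \eqref{eq:trivial} and Lemma~\ref{lem:mono}, every POVM on $u\leq t$ copies satisfies
\begin{align}\label{eq:budget}
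\bar J_w+u3^{-k}\leq1003\,u/c_w\qquad(1\leq w\leq k).
\end{align}

\textit{The hard states.}
Let $Z=V_j-1=\sum_{w\geq1}\binom kw3^wc_w$, and let $\alpha>0$ be chosen below. In this proof $P$ ranges over the Pauli operators of weight $1,\dots,k$. For independent uniform signs $z_P$, put
\begin{align*}
a_P=\alpha\sqrt{c_{|P|}/Z},\qquad G_z=\sum_Pz_Pa_PP,\qquad\rho_z=\frac{I+G_z}{2^n}.
\end{align*}
The marginal of $\rho_z$ on $S$ is $(I+G_{z,S})/2^k$, where $G_{z,S}$ is the sum over $P\subseteq S$, viewed as an operator on $S$. We have $\sum_{P\subseteq S}a_P^2=\alpha^2$. Since $Z\geq3^kc_k$, we also have $a_P^2\leq3^{-k}\alpha^2$.

Replace the signs in $G_{z,S}$ by Gaussians. Lemma~\ref{lem:bbvh} applies with $v^2=2^k\max_Pa_P^2\leq(2/3)^k\alpha^2$, and bounds the expected norm by $\cO(\alpha)$. By Jensen's inequality, returning to signs costs at most a factor $\sqrt{\pi/2}$. So there is an absolute constant $K$ such that $\|G_{z,S}\|\leq K\alpha$ with probability at least $0.99$. We call such a sign pattern \textit{good} for $S$.

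Set $\alpha=15K\eps$. For every $z$ we have $\|G_z\|\leq\sum_Pa_P\leq\binom nk2^k\alpha$. By \eqref{eq:small}, this is at most $\eta_0$ when $C_1$ is large enough. Thus every $\rho_z$ is a state, and Observation~\ref{obs:kl} applies.

\textit{The protocol must learn the signs.}
For each $S$, let $\hat z^S$ be a good pattern whose marginal is closest to $\hat\rho_S$ in trace norm. With probability at least $0.98$, the pattern $z$ is good for $S$ and $\hat\rho_S$ has error at most $3\eps$. Then $H=G_{z,S}-G_{\hat z^S,S}$ satisfies $2^{-k}\|H\|_1\leq6\eps$ and $\|H\|\leq2K\alpha$, so
\begin{align*}
4\sum_{P\subseteq S}a_P^2\,\mathbf 1[\hat z_P^S\neq z_P]=2^{-k}\tr H^2\leq12K\alpha\eps=0.8\,\alpha^2 .
\end{align*}
It follows that $\sum_{P\subseteq S}a_P^2\Pr(\hat z^S_P\neq z_P)\leq\alpha^2/4$.

Let $\pi_z$ be the law of the whole transcript on input $\rho_z$, including the protocol's random choices. Let $z^P$ be $z$ with the sign $z_P$ flipped. Then $\Pr(\hat z_P^S\neq z_P)\geq\frac12[1-\E_z\mathrm{TV}(\pi_z,\pi_{z^P})]$. So these total variation distances, averaged with the weights $a_P^2/\alpha^2$, are at least $1/2$. By the inequalities of Pinsker and Jensen, for every $S$,
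\begin{align}\label{eq:need}
\sum_{P\subseteq S}a_P^2\,\E_zD(\pi_z\|\pi_{z^P})\geq\alpha^2/2 .
\end{align}

\textit{Each copy reveals little.}
The chain rule and Observation~\ref{obs:kl} give
\begin{align*}
D(\pi_z\|\pi_{z^P})\leq16a_P^2\;\E_{\pi_z}\sum_{\text{batches}}(J_P+u3^{-k}),
\end{align*}
where $u$ and $J_P$ belong to the POVM chosen for the batch. The law $\pi_z$ depends on neither $P$ nor $S$. We may therefore average over a uniformly random $S$ inside the expectation. For each batch, \eqref{eq:budget} gives
\begin{align*}
\E_S\sum_{P\subseteq S}a_P^4(J_P+u3^{-k})=\frac{\alpha^4}{Z^2}\sum_{w=1}^k\binom kw3^wc_w^2(\bar J_w+u3^{-k})\leq\frac{1003\,\alpha^4u}{Z}.
\end{align*}
The batch sizes sum to at most $N$. Comparing with \eqref{eq:need}, we find $\alpha^2/2\leq16\cdot1003\,\alpha^4N/Z$. Hence $N=\Omega(V_j/\eps^2)$.
\end{proof}

\begin{proof}[Proof of the lower bounds in Theorem~\ref{thm:pauli}]
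The bound $\Omega(1/\eps^2)$ is the cost of estimating the bias of a coin. Now let $t\leq3^{-k}T_k$. Let $\pi_0$ and $\pi_P$ be the transcript laws for $I/2^n$ and $(I+3\eps P)/2^n$, where $|P|=k$. The estimate for $P$ distinguishes these states with probability $2/3$, so $D(\pi_0\|\pi_P)\geq2/9$. The chain rule, Observation~\ref{obs:kl} and Lemma~\ref{lem:mono} give $\E_PD(\pi_0\|\pi_P)=\cO(N\eps^23^{-k})$. Hence $N=\Omega(3^k/\eps^2)$.

For a nonadaptive protocol the POVMs do not depend on the input, so the same upper bound holds for $\E_PD(\pi_P\|\pi_0)$. If all estimates are correct, they identify $P$. Fano's inequality then gives $\E_PD(\pi_P\|\pi_0)=\Omega(\log\binom nk)$.
\end{proof}

\subsection{Joint Measurement Upper bound}

\begin{proof}[Proof of Theorem~\ref{thm:main}, part 2]
Given estimates $\hat r_P$ with $\hat r_I=1$, put $\tilde\rho_S=2^{-k}\sum_{P\subseteq S}\hat r_PP$. Let $\hat\rho_S$ be a density matrix nearest to $\tilde\rho_S$ in trace norm. Then
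\begin{align}\label{eq:parseval}
\|\hat\rho_S-\rho_S\|_1^2\leq4\|\tilde\rho_S-\rho_S\|_1^2\leq4\sum_{P\subseteq S}[\hat r_P-\tr(\rho P)]^2 .
\end{align}
With Observation~\ref{obs:pauli}, this recovers Yu's bound $\cO(10^k/\eps^2)$. That settles $j=1$, since $10^k\leq3V_1$.

For $j\geq2$ we run Algorithm~\ref{alg}. Let $\cA$ consist of the Pauli operators of weight $1,\dots,j$, and let $m=|\cA|$. An operator that anticommutes with $P$ must carry one of the two other nontrivial Pauli matrices at some site in the support of $P$. So each member of $\cA$ anticommutes with at most
\begin{align*}
2j\sum_{i=0}^{j-1}3^i\binom{n-1}i\leq j3^j\binom{n-1}{j-1}=j^23^jT_j=:t_0
\end{align*}
members. Note that $n\leq t_0\leq t$ and $m\leq\frac32\,3^j\binom nj\leq t^2$.

In line 1 we estimate all $\tr(\rho PQ)$ with $P,Q\in\cA$ within $1/(2m)$. By Observation~\ref{obs:pauli}, this succeeds with probability $0.99$ using $\cO(9^jm^2\log m)=\cO(9^kt^5)=\cO(\eps^{-2})$ copies. Let $\tau$ be any state within $1/(2m)$ of all these estimates, or an arbitrary state if there is none. On success, $\rho$ itself is such a state, and \eqref{eq:close} holds. We condition on this event.

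Put $N'=\lceil1400V_j/\eps^2\rceil$. In line 2 we apply Lemma~\ref{lem:weak} with $\eta=1/\sqrt{N'}$ to $\lceil N'/t_0\rceil$ batches of size $t_0$, and average the outcomes. Each $P\in\cA$ then has mean squared error at most $81/N'$. In line 3 we average the estimator of Observation~\ref{obs:pauli} over $N'$ copies. Each $P$ of weight $w>j$ then has mean squared error at most $3^w/N'$. By \eqref{eq:parseval},
\begin{align*}
\E\|\hat\rho_S-\rho_S\|_1^2\leq324\,V_j/N'\leq\eps^2/4 .
\end{align*}
By Markov's inequality, each output fails with probability at most $1/4+0.01<1/3$. The number of copies is at most $2N'+t+\cO(\eps^{-2})=\cO(V_j/\eps^2)$.
\end{proof}

Lines 1 and 2, with $j=k$ and $N'=\cO(1/\eps^2)$, give the bound $\cO(1/\eps^2)$ of Theorem~\ref{thm:pauli} for $k\geq2$. The case $k=1$ and the other upper bounds of that theorem follow from Observation~\ref{obs:pauli}.

\section{Discussion}

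For an isolated system, the base $10$ reflects a restriction to single-qubit measurements. In overlapping tomography, the large number of competing marginals imposes the same cost on every $t$-copy protocol, until $t$ reaches a fixed power of the number of marginals.

The strongest earlier dependence on $k$ that we know for $t$-copy protocols is \eqref{eq:isolated}, which ignores the overlaps and reduces to $4^k/\eps^2$ once $t\geq4^k$. For Pauli operators of weight $k\leq\log_3(2n+1)$, King, Gosset, Kothari and Babbush~\cite{KGKB} proved the bound $\Omega(3^k/\eps^2)$ for $t=1$. The general high-precision bound of Chen, Gong and Zhou~\cite{CGZ} covers $t$ copies but loses a factor $t$; see also~\cite{CGY}. Theorem~\ref{thm:pauli} shows that nothing is lost until $t\approx n^{k-1}$. Bounds in terms of the size of a persistent quantum memory, a different resource, appear in~\cite{CGY,TS}.

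Several of our tools come from earlier work. Bounding a sum of Fisher informations goes back to Gill and Massar~\cite{GM}. Expressing monogamy through the chain rule is familiar from de Finetti theorems~\cite{BH}, and the distribution of singlets is Rains's shadow enumerator~\cite{Rains}. Our hard states are a weighted, overlapping version of those of Acharya, Dharmavarapu, Liu and Yu~\cite{ADLY}, who also use~\cite{BBvH} and pass from trace distance to Hamming distance. Weak joint measurements were used for shadow tomography in~\cite{AR,Sinha}. Matching the measurement noise to the covariance of the state is standard for Gaussian models~\cite{Holevo}, and \eqref{eq:energy} is the usual semigroup interpolation~\cite{BGL}. The new ingredients are Lemmas~\ref{lem:mono} and~\ref{lem:weak}.

Some questions remain open. We locate the step for weight $w$ only between $3^{-w}T_w$ and $w^23^wT_w$, and we assume $n\geq C_0k^4$. When all marginals must be correct at once, our bounds differ by a factor $\log(\binom nk/\delta)$. Finally, we do not treat batches that hold nearly all the copies. There, general shadow tomography~\cite{JHL,GPSTW}, applied to a net of local observables, gives $\cO((4^k+\log\binom nk)^2/\eps^2)$. We do not know whether $\cO((4^k+\log\binom nk)/\eps^2)$ copies suffice at every precision.

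\end{document}
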